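\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{enumitem}
\usepackage[sort&compress,numbers]{natbib}

\newcommand{\tr}{^\intercal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem{example}{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Lagrangian Reformulation of Linear Inequalities:\\
Trading Slack Variables for Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum and Ising solvers minimize unconstrained polynomials in binary variables. A linear inequality is passed to them as a penalty, usually at the price of one auxiliary variable per bit of its slack. Since variables are scarce, it is important to know how many of them a better penalty can save, and how many more can be saved by a solver that accepts terms of higher degree.

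We answer these questions for quadratic and cubic penalties. Every inequality in $n$ variables with $b$-bit coefficients has an exact cubic penalty with $O(\sqrt b+\log n)$ auxiliary variables. Our main result is a matching lower bound, which holds for the comparison of two integers and for almost all knapsack constraints with enough items. For quadratic penalties, we obtain the exact number $\lfloor\log_2\beta\rfloor$ for typical knapsack constraints of capacity $\beta$. In any fixed degree $d$, the optimal number is $\Theta(b^{1/(d-1)}+\log n)$, provided that terms of degree four or more contain at most two of the original variables. The lower bound rests on an inverse theorem for quadratic binary problems with many optimal solutions.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Which formulation of an optimization problem is best depends on the solver that will receive it. Annealers and Ising devices take \emph{quadratic unconstrained binary optimization} (QUBO) problems, and many combinatorial problems have been put in that form~\citep{lucas,lasserre}. Gate-based quantum algorithms also accept objectives of higher degree, which can reduce the number of qubits considerably~\citep{glos}. In both cases, constraints are moved to the objective, and the number of variables in the result limits the instances that can be solved.

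Linear inequalities are a main source of additional variables. The standard reformulation of $a\tr x\le\beta$ writes the slack $t$ in binary and dualizes $(a\tr x+t-\beta)^2=0$. Quintero, Vera, and Zuluaga~\citep{qvz} show that any nonnegative polynomial can be dualized instead, and they use this freedom to remove all slack variables from set packing problems. For other inequalities, slack variables have been reduced by giving up exactness~\citep{verma,montanez}, by exploiting the objective~\citep{heuvel}, by exploiting special structure~\citep{pichugina}, or by allowing high degree~\citep{mochida}. We ask how far exact reformulations can go.

Specifically, a \emph{penalty} for a set $S\subseteq\{0,1\}^n$ with $m$ \emph{auxiliary variables} is a real polynomial $p(x,s)$ that is nonnegative on $\{0,1\}^n\times\{0,1\}^m$ and satisfies
\[
\min_{s\in\{0,1\}^m}p(x,s)=0\quad\Longleftrightarrow\quad x\in S .
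\]
If $S\neq\emptyset$, then for every objective $f$ and every large enough multiplier $\lambda$, minimizing $f(x)+\lambda p(x,s)$ without constraints is equivalent to minimizing $f$ over $S$~\citep[Thm.~1]{qvz}. For $d\in\{2,3\}$, let $\mu_d(S)$ be the least number of auxiliary variables in a penalty for $S$ of degree at most $d$. For $d\ge4$, define $\mu_d(S)$ in the same way, but require that every monomial of degree four or more contain at most two of the variables $x_i$. Nothing is assumed about the size of the coefficients, or about the time needed to find them.

We show that, for linear inequalities with $b$-bit coefficients and fixed $d$, the trade-off between degree and auxiliary variables is
\begin{equation}
\label{eq:law}
\mu_d(S)=\Theta\bigl(b^{1/(d-1)}+\log n\bigr).
\end{equation}
The upper bound holds for every such inequality (Proposition~\ref{prop:upper}). The lower bound is our main contribution. In Theorem~\ref{thm:main}, we prove it for the \emph{comparison constraint}
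\[
\cC_b=\Bigl\{(x,y)\in\{0,1\}^b\times\{0,1\}^b:\ \sum_{i=1}^b2^{b-i}(x_i-y_i)\le0\Bigr\}.
\]
In Theorem~\ref{thm:knapsack}, we extend it to almost all knapsack constraints with at least a constant times $b^2$ items and a capacity between one tenth and nine tenths of the total weight. In particular, a solver with three-variable interactions needs about the square root of the usual number of slack variables, and no cubic penalty improves on this by more than a constant factor.

The proof has two steps. Theorem~\ref{thm:inverse} concerns a nonnegative quadratic that vanishes on a fraction $2^{-K}$ of the cube. It states that the interaction between two random groups of variables disappears once some linear forms, of expected total entropy $O(K)$, are fixed. The bound does not depend on the number of variables. Theorem~\ref{thm:cover} deduces that if the zero sets of $N$ nonnegative quadratics have union $\cC_b$, and their quadratic parts span a space of dimension $r$, then $(r+1)\log(2N)=\Omega(b)$. A cubic penalty with $m$ auxiliary variables yields such a family with both $r$ and $\log N$ of order $m$.

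Earlier lower bounds concern the quadratic case. In the theory of \emph{quadratization}, Anthony, Boros, Crama, and Gruber~\citep{abcg} determine the worst case over all pseudo-Boolean functions. Boros, Crama, and Rodr\'iguez-Heck~\citep{bcr} prove logarithmic bounds for cardinality conditions. Their degree argument extends to higher degree, but it cannot give more than $\log n$. The closest work is that of Friedl, Geg\H{o}, Kab\'odi, and Nemkin~\citep{fgkn}. They observe that a quadratic becomes separable when it is added to its image under the complementation of a block of variables. From this they derive a fooling set lemma, and prove that a $b$-bit comparator needs $b-1$ auxiliary variables. The case $d=2$ of Theorem~\ref{thm:main} is therefore essentially theirs. We use their observation in the proof of Theorem~\ref{thm:inverse}, and our exact count for quadratic knapsack penalties is an application of their lemma. That lemma is false for cubic penalties, by Proposition~\ref{prop:upper}. We know of no earlier superlogarithmic lower bound for cubic penalties of a linear inequality.

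Section~\ref{sec:prelim} collects notation and proves an entropy bound for random subset sums. Section~\ref{sec:main} proves the inverse theorem and the trade-off. Section~\ref{sec:knapsack} applies these results to knapsack constraints, and Section~\ref{sec:final} discusses what remains open.

\section{Preliminaries}
\label{sec:prelim}

We write $\log$ for the logarithm in base two and $[n]=\{1,\dots,n\}$. Polynomials in binary variables are taken to be multilinear. For $T\subseteq[n]$, let $\R^T$ be the space of vectors supported on $T$, and let $z_T\in\R^T$ agree with $z$ on $T$. For binary $z$, let $z\oplus T$ be obtained by complementing the entries in $T$.

The \emph{interaction form} of a quadratic $q(z)=\sum_{i<k}c_{ik}z_iz_k+\sum_ic_iz_i+c_0$ is the bilinear form $Q(u,v)=\sum_{i<k}c_{ik}(u_iv_k+u_kv_i)$. It satisfies
\begin{equation}
\label{eq:cross}
q(z+u+v)+q(z)-q(z+u)-q(z+v)=Q(u,v).
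\end{equation}
Fixing some variables does not change the interaction form on the remaining ones.

Throughout, $\xi$ is a uniformly random binary vector, $H$ is Shannon entropy in bits, and $I$ is mutual information. Adding an independent summand cannot decrease entropy. Thus, for any linear map $A$,
\begin{equation}
\label{eq:mono}
H(A\xi_U)\le H(A\xi_T)\qquad\text{whenever }U\subseteq T.
\end{equation}
We use two results from the literature. The first is stated in the special case that we need.

\begin{lemma}[Fooling sets (Lem.~5.1,~\citep{fgkn})]
\label{lem:fool}
Let $S\subseteq\{0,1\}^n$, $F\subseteq S$, and $T\subseteq[n]$. Assume that $z\oplus T\in S$ for all $z\in F$. Assume also that for all distinct $z,z'\in F$, at least one of $z_T+z'_{[n]\setminus T}$ and $z'_T+z_{[n]\setminus T}$ lies outside $S$. Then $2^{\mu_2(S)}\ge|F|$.
\end{lemma}

\begin{lemma}[Gaussian inequality (Thm.~2.1,~\citep{rsd})]
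\label{lem:rsd}
Let $\rho(X)=\sum_{z\in X}e^{-\pi\|z\|^2}$. For every lattice $L\subset\R^n$ and all $u,v\in\R^n$,
\[
\rho(L+u)^2\rho(L+v)^2\le\rho(L)^2\rho(L+u+v)\rho(L+u-v).
\]
\end{lemma}

The next lemma shows that a random subset sum with one popular value has small entropy. Under the same hypothesis, Jain, Sah, and Sawhney~\citep{jss}, improving on~\citep{npsw}, bound the logarithm of the number of subset sums by $O(\sqrt{Kn})$. We only need to bound the entropy, but the bound must be linear in $K$ and independent of $n$.

\begin{lemma}
\label{lem:entropy}
Let $A$ be a linear map on $\R^n$. If $A\xi$ takes some value with probability at least $2^{-K}$, then $H(A\xi)\le41K$.
\end{lemma}

\begin{proof}
Let $v_1,\dots,v_n$ be the columns of $A$. The group that they generate is finitely generated and torsion free, so we may identify it with $\Z^k$. Let $g,g_1,\dots,g_n$ be independent random integers, each equal to $i$ with probability proportional to $e^{-\pi i^2}$. For $t\in\Z^k$, let
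\[
\gamma(t)=\Pr\Bigl(\sum_jg_jv_j=t\Bigr)>0,\qquad f(t)=\frac{\gamma(t)}{\gamma(0)}.
\]
Let $\varphi(\alpha)=\E\cos(g\alpha)$. We have $\Pr(|g|=1)\ge1/13$, $\E g^2\le1/4$, and $1-\cos(i\alpha)\le i^2(1-\cos\alpha)$ for $i\in\Z$. Therefore
\begin{equation}
\label{eq:phi}
\tfrac1{13}(1-\cos\alpha)\le1-\varphi(\alpha)\le\tfrac14(1-\cos\alpha).
\end{equation}
In particular, $\varphi>0$ and $|\cos(\alpha/2)|=\bigl(1-\tfrac12(1-\cos\alpha)\bigr)^{1/2}\le\varphi(\alpha)$.

For $\theta\in[0,1]^k$, let $\Phi(\theta)=\prod_j\varphi(2\pi\theta\tr v_j)$. Fourier inversion gives
\[
2^{-K}\le\int\prod_j|\cos(\pi\theta\tr v_j)|\,d\theta\le\int\Phi(\theta)\,d\theta=\gamma(0).
\]
It also gives $f(t)=\E_\nu\cos(2\pi\theta\tr t)\le1$, where $\nu$ is the probability measure with density $\Phi/\gamma(0)$. By~\eqref{eq:phi}, the inequality $1-\varphi\le\ln(1/\varphi)$, and Jensen's inequality,
\begin{equation}
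\label{eq:sumf}
\sum_j\bigl(1-f(v_j)\bigr)\le13\,\E_\nu\ln\frac1\Phi\le13\ln\E_\nu\frac1\Phi=13\ln\frac1{\gamma(0)}\le10K.
\end{equation}
Let $F=-\log f$ and $G=\{j:f(v_j)\ge1/2\}$. By~\eqref{eq:sumf}, at most $20K$ indices lie outside $G$. Since $-\log\alpha\le2(1-\alpha)$ on $[1/2,1]$, we also have $\sum_{j\in G}F(v_j)\le20K$.

Now let $L=\{z\in\Z^n:Az=0\}$, so that $f(Au)=\rho(L+u)/\rho(L)$ for $u\in\Z^n$. Lemma~\ref{lem:rsd} yields
\[
\tfrac12\bigl(F(t+t')+F(t-t')\bigr)\le F(t)+F(t')\qquad\text{for all }t,t'\in\Z^k.
\]
Applying this to one summand at a time shows that $Y=\sum_{j\in G}(2\xi_j-1)v_j$ satisfies $\E F(Y)\le20K$. By Gibbs' inequality,
\[
H(Y)\le\E\log\frac1{\gamma(Y)}=\log\frac1{\gamma(0)}+\E F(Y)\le21K.
\]
Finally, $A\xi$ is determined by $Y$ and the at most $20K$ bits $\xi_j$ with $j\notin G$.
\end{proof}

\section{Characterizing the number of auxiliary variables}
\label{sec:main}

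Each setting of the auxiliary variables turns a penalty into a nonnegative polynomial in the original variables. If there are few settings, some of these polynomials have many zeros. We first describe the quadratics with this property, then bound families of quadratics that represent $\cC_b$, and finally return to penalties.

\subsection{Quadratics with many optimal solutions}

Let $q$ be a quadratic with interaction form $Q$, and let $T,T'$ be disjoint sets of variables. Linear maps $A$ on $\R^T$ and $B$ on $\R^{T'}$ \emph{decouple} $q$ if
\[
Q(u,v)=0\qquad\text{for all }u\in\ker A,\ v\in\ker B .
\]
Let $\psi_q(T,T')$ be the minimum of $H(A\xi_T)+H(B\xi_{T'})$ over all such pairs. The minimum exists, because the identity maps decouple $q$ and the entropies can take only finitely many values. In a \emph{random split} $(T,T')$, each variable is placed independently in $T$, in $T'$, or in neither, with probabilities $\frac14$, $\frac14$, and $\frac12$.

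\begin{theorem}[Inverse theorem]
\label{thm:inverse}
Let $q$ be a quadratic that is nonnegative on $\{0,1\}^n$ and has at least $2^{n-K}$ zeros there. Then a random split satisfies $\E\,\psi_q(T,T')\le83K$.
\end{theorem}

\begin{proof}
Let $Z$ be the zero set, and let $z,z'$ be independent and uniform in $Z$. Let $R=\{i:z_i\ne z'_i\}$ and $R^c=[n]\setminus R$. Given $R$, the point $z$ is uniform in $Z_R=\{w\in Z:w\oplus R\in Z\}$. Hence
\begin{equation}
\label{eq:HR}
H(R)\ge H(R\mid z)\ge n-K,\qquad \E\log|Z_R|=H(z\mid R)=2\log|Z|-H(R)\ge n-2K.
\end{equation}
The theorem follows by combining three claims.

\begin{enumerate}[label={Claim (\roman*)},wide,labelindent=0pt]
\item $\E\,\psi_q(R,R^c)\le82K$. Fix a possible value of $R$. As observed in~\citep{fgkn}, the polynomial $q(w)+q(w\oplus R)$ has no monomial $w_iw_k$ with $i\in R$ and $k\in R^c$, since $w_iw_k+(1-w_i)w_k=w_k$. It is therefore a function of $w_R$ plus a function of $w_{R^c}$. Its set of minimizers is $Z_R$, because $q\ge0$ and $Z_R\ne\emptyset$. So $Z_R=X\times Y$ for some $X\subseteq\{0,1\}^R$ and $Y\subseteq\{0,1\}^{R^c}$.

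As $q$ vanishes on $X\times Y$, equation~\eqref{eq:cross} gives $Q(u,v)=0$ for all $u\in X-X$ and $v\in Y-Y$. Let $A$ and $B$ be linear maps whose kernels are the spans of $X-X$ and $Y-Y$. They decouple $q$, and they are constant on $X$ and on $Y$, respectively. By Lemma~\ref{lem:entropy},
\[
\psi_q(R,R^c)\le41\bigl(|R|-\log|X|\bigr)+41\bigl(|R^c|-\log|Y|\bigr)=41\bigl(n-\log|Z_R|\bigr).
\]
The claim now follows from~\eqref{eq:HR}.

\item For all disjoint $T,T'$ and all $R$, we have $\psi_q(T,T')\le\psi_q(R,R^c)+|T\setminus R|+|T'\cap R|$. Indeed, let $A,B$ attain $\psi_q(R,R^c)$. Then the maps $u\mapsto(Au_{T\cap R},u_{T\setminus R})$ on $\R^T$ and $v\mapsto(Bv_{T'\setminus R},v_{T'\cap R})$ on $\R^{T'}$ decouple $q$. The bound follows from~\eqref{eq:mono} and the subadditivity of entropy.

\item The set $R$ can be coupled with a random split so that $\E\bigl(|T\setminus R|+|T'\cap R|\bigr)\le K$. We use a sequential coupling, as in Marton's method~\citep{marton}. Let $\omega_1,\dots,\omega_n$ be independent and uniform in $[0,1]$. Put $i$ in $T$ if $\omega_i<\frac14$, and in $T'$ if $\omega_i>\frac34$. Generate $R$ one index at a time, putting $i$ in $R$ if $\omega_i<\pi_i$, where $\pi_i$ is the conditional probability that $i\in R$ given $R\cap[i-1]$. Both marginal distributions are correct. Given $\omega_1,\dots,\omega_{i-1}$, the probability that $i\in(T\setminus R)\cup(T'\cap R)$ is
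\[
\max\bigl\{0,\,|\pi_i-\tfrac12|-\tfrac14\bigr\}\le\bigl(\pi_i-\tfrac12\bigr)^2\le1-h_2(\pi_i).
\]
Here $h_2$ is the binary entropy function, and the last step follows from Pinsker's inequality. By the chain rule and~\eqref{eq:HR}, $\sum_i\E(1-h_2(\pi_i))=n-H(R)\le K$.\qedhere
\end{enumerate}
\end{proof}

The following examples illustrate the conclusion and the hypothesis of Theorem~\ref{thm:inverse}.

\begin{example}[Decoupling by one linear form]
Let $n$ be even, let $e$ be the vector of ones, and let $w\in\R^n$ and $M\ge\|w\|_1$. The quadratic $q(z)=(e\tr z-\frac n2)\bigl(M(e\tr z-\frac n2)+w\tr z\bigr)$ is nonnegative on the cube and vanishes on a fraction at least $1/(n+1)$ of it. Its interactions involve $w\tr z$, which may take $2^n$ values. Still, the maps $A=B=e\tr$ decouple $q$, so $\psi_q\le2\log(n+1)$.
\end{example}

\begin{example}[No decoupling without nonnegativity]
\label{ex:sign}
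For even $n$, the quadratic $q(x,y)=\sum_{i=1}^n(x_i-y_i)^2-\frac n2$ also vanishes on a fraction at least $1/(n+1)$ of the cube. The rank of $Q$ on $\R^T\times\R^{T'}$ is the number of pairs $\{x_i,y_i\}$ that meet both $T$ and $T'$. For decoupling maps, this rank is at most $\operatorname{rank}A+\operatorname{rank}B\le H(A\xi_T)+H(B\xi_{T'})$. Thus $\E\,\psi_q(T,T')\ge n/8$.
\end{example}

\subsection{Representing the comparison constraint by quadratics}

The set $\cC_b$ is the union of the zero sets of only $b+1$ nonnegative quadratics: $\sum_i(x_i-y_i)^2$, and $\sum_{i<k}(x_i-y_i)^2+x_k+1-y_k$ for $k\in[b]$. Their interaction forms span a space of dimension $b$. At the other extreme, the slack reformulation uses $2^b$ quadratics with a single interaction form. The next theorem shows that the two quantities cannot both be small.

\begin{theorem}
\label{thm:cover}
Let $q_1,\dots,q_N$ be quadratics that are nonnegative on $\{0,1\}^{2b}$ and whose zero sets have union $\cC_b$. If their interaction forms $Q_1,\dots,Q_N$ span a space of dimension $r$, then
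\[
b\le66\,(84r+1)\log(2N).
\]
\end{theorem}

\begin{proof}
Let $K=\log(2N)\ge1$, $\ell=\lceil64K\rceil+1\le66K$, and $J=\lfloor b/\ell\rfloor$. As $b<(J+1)\ell$, it is enough to show that $J\le84r$. Divide the positions $1,\dots,J\ell$ into $J$ consecutive blocks of length $\ell$, so that block $1$ is the most significant. For $j=0,\dots,J$, let $V_j$ be the set of variables $x_i,y_i$ with $i>j\ell$.

Call $s\in[N]$ \emph{$j$-popular} if, for some fixing of the variables outside $V_j$, the quadratic $q_s$ vanishes on a fraction at least $1/(2N)$ of $\{0,1\}^{V_j}$. By averaging, a $(j-1)$-popular index is $j$-popular. Hence the spaces
\[
\cL_j=\operatorname{span}\{Q_s: s\text{ is $j$-popular}\}
\]
satisfy $\cL_0\subseteq\dots\subseteq\cL_J$. Call block $j$ \emph{stable} if $\cL_j=\cL_{j-1}$. The number $J'$ of stable blocks is at least $J-r$. By extending bases successively, choose a set $D\subseteq[N]$ with $|D|\le r$ and a level $j(s)$ for each $s\in D$, so that $s$ is $j(s)$-popular and $\{Q_s:s\in D,\ j(s)\le j\}$ is a basis of $\cL_j$ for every $j$.

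All of these choices are deterministic. Now take a random split $(T,T')$ of the $2b$ variables, and let $T_j=T\cap V_j$ and $T'_j=T'\cap V_j$. For $s\in D$, let
\[
\psi_s=\psi_{q_s}\bigl(T_{j(s)},T'_{j(s)}\bigr),
\]
and let $A_s,B_s$ be maps attaining this value. Applying Theorem~\ref{thm:inverse} to $q_s$, with the fixing that makes $s$ popular, gives
\begin{equation}
\label{eq:psis}
\E\,\psi_s\le83K .
\end{equation}
Collect these maps into $\cA_j=(A_s)_{j(s)\le j}$ on $\R^{T_j}$ and $\cB_j=(B_s)_{j(s)\le j}$ on $\R^{T'_j}$. By linearity,
\begin{equation}
\label{eq:killed}
Q(u,v)=0\qquad\text{for all }Q\in\cL_j,\ u\in\ker\cA_j,\ v\in\ker\cB_j .
\end{equation}
For $j\in[J]$, define
\[
\delta_j=H(\cA_{j-1}\xi_{T_{j-1}})-H(\cA_{j-1}\xi_{T_j}),\qquad
\delta'_j=H(\cB_{j-1}\xi_{T'_{j-1}})-H(\cB_{j-1}\xi_{T'_j}).
\]
These numbers are nonnegative by~\eqref{eq:mono}. They measure how much the maps chosen before block $j$ reveal about that block. Finally, let $U_j$ be the set of positions $i\ne j\ell$ in block $j$ with $x_i\in T$ and $y_i\in T'$. We prove two claims for each fixed split.

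\begin{enumerate}[label={Claim (\roman*)},wide,labelindent=0pt]
\item $\sum_{j=1}^J(\delta_j+\delta'_j)\le\sum_{s\in D}\psi_s$. Let $h_j=H(\cA_j\xi_{T_j})$ and $e_j=\sum_{s\in D:\,j(s)=j}H(A_s\xi_{T_j})$. Subadditivity gives $h_0\le e_0$ and
\[
h_j\le H(\cA_{j-1}\xi_{T_j})+e_j=h_{j-1}-\delta_j+e_j .
\]
Summing over $j$ and using $h_J\ge0$ yields $\sum_j\delta_j\le\sum_{s\in D}H(A_s\xi_{T_{j(s)}})$. The same argument applies to the numbers $\delta'_j$, and the claim follows.

\item If block $j$ is stable, then $|U_j|\le2(\delta_j+\delta'_j+K)$. To prove this, draw $w$ uniformly from $\{0,1\}^{U_j}$ and define a random point $z=(x,y)$ as follows. For $i\in U_j$, let $x_i=y_i=w_i$. For all other $i<j\ell$, let $x_i=y_i=0$. Let $x_{j\ell}=0$ and $y_{j\ell}=1$. Choose the variables in $V_j$ uniformly and independently of $w$. Then $z\in\cC_b$ always.

Let $\sigma$ be the least $j$-popular index $s$ with $q_s(z)=0$, and let $\sigma=0$ if there is none. Given $w$, each $q_s$ whose index is not $j$-popular vanishes at $z$ with probability less than $1/(2N)$. Thus $\Pr(\sigma=0)\le\frac12$. Let
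\[
\Gamma=\bigl(\cA_{j-1}z_{T_{j-1}},\ \cB_{j-1}z_{T'_{j-1}},\ z_{V_j\setminus(T\cup T')}\bigr).
\]
The entries of $z$ on $T_{j-1}$ are either constants or independent uniform bits, the latter being the bits of $w$ and the entries on $T_j$. So~\eqref{eq:mono} gives
\[
I(w;\cA_{j-1}z_{T_{j-1}})=H(\cA_{j-1}z_{T_{j-1}})-H(\cA_{j-1}\xi_{T_j})\le\delta_j .
\]
Similarly, the second component of $\Gamma$ has mutual information at most $\delta'_j$ with $w$, and the third is independent of $w$. The three components are conditionally independent given $w$. Therefore
\begin{equation}
\label{eq:info}
I(w;\Gamma,\sigma)\le\delta_j+\delta'_j+\log(N+1)\le\delta_j+\delta'_j+K .
\end{equation}

Next, we show that $(\Gamma,\sigma)$ determines $w$ whenever $\sigma\ne0$. Let $z,z'$ be two outcomes, built from $w$ and $w'$, with the same $\Gamma$ and the same $\sigma=s\ne0$. Then $z'-z=u+v$, where $u=(z'-z)_T\in\ker\cA_{j-1}$ and $v=(z'-z)_{T'}\in\ker\cB_{j-1}$. Since $Q_s\in\cL_j=\cL_{j-1}$, equations~\eqref{eq:cross} and~\eqref{eq:killed} give
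\[
q_s(z+u)+q_s(z+v)=q_s(z)+q_s(z')=0.
\]
The points $z+u$ and $z+v$ are binary, so both are zeros of $q_s$ and belong to $\cC_b$. On $U_j$, the first has $(x,y)=(w',w)$ and the second has $(x,y)=(w,w')$. Both vanish at all other positions before $j\ell$. If $w\ne w'$, one of them would violate the comparison. Hence $w=w'$.

It follows that $H(w\mid\Gamma,\sigma)\le\Pr(\sigma=0)\,|U_j|\le|U_j|/2$. As $H(w)=|U_j|$, inequality~\eqref{eq:info} proves the claim.
\end{enumerate}

To conclude, sum Claim (ii) over the stable blocks, apply Claim (i), and take expectations over the split. We have $\E|U_j|=(\ell-1)/16\ge4K$. Together with~\eqref{eq:psis}, this gives $4KJ'\le166Kr+2KJ'$. Thus $J'\le83r$, and $J\le84r$.
\end{proof}

\subsection{Degree versus auxiliary variables}

We begin with the construction. It adapts the way in which Hansen and Podolskii~\citep{hp} write a linear inequality as a disjunction of rounded linear equations. Some auxiliary variables select the order of magnitude of the slack, and the others hold its leading bits.

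\begin{proposition}
\label{prop:upper}
Let $d\ge2$, $b\ge1$, and $S=\{x\in\{0,1\}^n:a\tr x\le\beta\}$, where $a\in\Z^n$, $\|a\|_\infty\le2^b$, and $\beta\in\Z$. Then
\[
\mu_d(S)\le(d-1)\bigl\lceil b^{1/(d-1)}\bigr\rceil+\lceil\log(n+1)\rceil .
\]
\end{proposition}

\begin{proof}
We may assume that $S\ne\{0,1\}^n$, so that the slack $\Delta(x)=\beta-a\tr x$ is at most $n2^b$ on the cube. Let $h=\lceil b^{1/(d-1)}\rceil$. For $0\le j<h^{d-2}$, let
\[
\Delta_j(x)=\lfloor2^{-jh}\beta\rfloor-\sum_i\lceil2^{-jh}a_i\rceil x_i .
\]
Then $\Delta_0=\Delta$ and $2^{-jh}\Delta(x)-(n+1)<\Delta_j(x)\le2^{-jh}\Delta(x)$. In particular, $\Delta_j(x)\ge0$ implies $x\in S$. Conversely, let $x\in S$, and take the largest $j$ with $\Delta_j(x)\ge0$. If $j$ is the last index, then $jh\ge b-h$. Otherwise $\Delta_{j+1}(x)\le-1$, which gives $\Delta(x)<n2^{(j+1)h}$. In both cases $\Delta_j(x)\le n2^h$.

Let $t$ be a nonnegative integer encoded by $h+\lceil\log(n+1)\rceil$ auxiliary bits. Take $d-2$ further groups of auxiliary variables $s_{k,0},\dots,s_{k,h-1}$. If $j$ has digits $j_1,\dots,j_{d-2}$ in base $h$, let $Y_j=\prod_ks_{k,j_k}$, with $Y_0=1$ when $d=2$. The polynomial
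\[
p=\sum_{k=1}^{d-2}\Bigl(1-\sum_is_{k,i}\Bigr)^2+\sum_jY_j\bigl(\Delta_j(x)-t\bigr)^2
\]
is nonnegative, and it vanishes exactly when one index $j$ is selected and $\Delta_j(x)=t$. So it is a penalty for $S$. It has degree at most $d$, and degree at most two in $x$.
\end{proof}

Theorem~\ref{thm:cover} now shows that, for fixed $d$, this construction is optimal up to a constant factor.

\begin{theorem}[Trade-off]
\label{thm:main}
For all $d\ge2$ and $b\ge1$,
\[
\Bigl(\frac b{25000}\Bigr)^{1/(d-1)}-1\ \le\ \mu_d(\cC_b)\ \le\ (d-1)\bigl\lceil b^{1/(d-1)}\bigr\rceil+\lceil\log(2b+1)\rceil .
\]
In particular, the least number of auxiliary variables in a cubic penalty for $\cC_b$ is $\Theta(\sqrt b)$.
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. For the lower bound, assume $b\ge2$. Let $p(x_1,y_1,z,s)$ be a penalty attaining $m=\mu_d(\cC_b)$, where $z$ collects the variables in positions $2,\dots,b$. Let $\bar z$ be the complement of $z$. For $s,s'\in\{0,1\}^m$, define
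\[
q_{s,s'}(z)=p(0,0,z,s)+p(0,1,\bar z,s').
\]
Both summands are nonnegative. The first vanishes for some $s$ exactly when $z\in\cC_{b-1}$. The second always vanishes for some $s'$, since $(0,1,\bar z)\in\cC_b$. Hence the zero sets of these $N=4^m$ polynomials have union $\cC_{b-1}$.

By the definition of $\mu_d$, no monomial of $p$ contains more than three entries of $z$, and a monomial with three of them contains no other variable. Complementing $z$ changes the sign of these cubic terms, so they cancel in $q_{s,s'}$. Thus every $q_{s,s'}$ is quadratic.

Each coefficient of its interaction form is a polynomial of degree at most $d-2$ in $s$ plus a polynomial of degree at most $d-2$ in $s'$. The interaction forms therefore span a space of dimension $r\le2(m+1)^{d-2}$. By Theorem~\ref{thm:cover},
\[
b-1\le66\cdot169\,(m+1)^{d-2}(2m+1)\le22308\,(m+1)^{d-1},
\]
which implies the lower bound.
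\end{proof}

\section{Reformulations of Knapsack Constraints}
\label{sec:knapsack}

We now show that the behavior found in Theorem~\ref{thm:main} is the typical one. Let $W=2^b$, and consider items with weights $a_1,\dots,a_n\in[W]$. For a set $P$ of items, let $a(P)=\sum_{i\in P}a_i$ and $\Sigma(P)=\{a(P'):P'\subseteq P\}$. Let $\bar a=a([n])$ be the total weight.

Call a set $G$ of items \emph{full} if $\Sigma(G)$ contains every integer within distance $W$ of $a(G)/2$. Adding an item extends a run of at least $W$ consecutive subset sums by the weight of that item. Thus,
\begin{equation}
\label{eq:interval}
\Sigma(P)\supseteq\Z\cap\bigl[\tfrac12a(G),\ a(P)-\tfrac12a(G)\bigr]\qquad\text{if $G\subseteq P$ is full.}
\end{equation}
The next lemma shows that small random sets are full. Its first step is the second moment argument of Erd\H{o}s and R\'enyi~\citep{er}.

\begin{lemma}
\label{lem:full}
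Let $j\ge1$ be an integer. A set $G$ of $72j$ items with independent uniform weights in $[W]$ is full with probability at least $1-6W^32^{-j}$.
\end{lemma}

\begin{proof}
Let $h=3j$. Divide $G$ into halves $G_1,G_2$ of $12h$ items each, and call the first $h$ items of each half its \emph{seed}.

Fix a seed and a modulus $M\le W$. Let $P$ be the set of items in the seed with $a_i\le M\lfloor W/M\rfloor$. Items belong to $P$ independently, each with probability at least $\frac12$, so $\E\,2^{-|P|}\le(3/4)^h\le2^{-j}$. Given $P$, the weights in $P$ are independent and uniform modulo $M$. The sums over the nonempty subsets of $P$ are then uniform and pairwise independent modulo $M$. By Chebyshev's inequality, they miss a given residue with probability at most $2M2^{-|P|}$. A union bound shows that, except with probability $4W^32^{-j}$, the subset sums of each seed meet every residue class of every modulus $M\le W$. By Hoeffding's inequality, $a(G_1),a(G_2)\ge3hW$ except with probability $2e^{-3h/2}\le2\cdot2^{-j}$. Assume that all of these events hold.

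If a finite set $X\subset\Z$ meets every class modulo $M$, then $|X\cup(X+M)|\ge|X|+M$, because the largest element of each class yields a new element. Adding the items outside the seed one at a time gives $|\Sigma(G_i)|\ge1+a(G_i)-hW$. So $\Sigma(G_i)$ misses at most $hW$ integers in $[0,a(G_i)]$.

Let $t$ be an integer within distance $W$ of $a(G)/2$. The number of ways to write $t=t_1+t_2$ with integers $t_i\in[0,a(G_i)]$ is
\[
1+\min\{a(G_1),\,a(G_2),\,t,\,a(G)-t\}\ge1+3hW-W>2hW.
\]
For one of these, $t_1\in\Sigma(G_1)$ and $t_2\in\Sigma(G_2)$. Hence $t\in\Sigma(G)$.
\end{proof}

\begin{theorem}[Typical knapsack constraints]
\label{thm:knapsack}
For every $d\ge2$, there are constants $c,C>0$ with the following property. Let $b\ge1$ and $n\ge Cb^2$, and let $a$ be uniform in $[2^b]^n$. Then, with probability at least $1-1/n$, for every integer $\beta\in[\bar a/10,\,9\bar a/10]$, the set $S=\{x\in\{0,1\}^n:a\tr x\le\beta\}$ satisfies:
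\begin{enumerate}[label=(\roman*)]
\item $c\bigl(b^{1/(d-1)}+\log n\bigr)\le\mu_d(S)\le C\bigl(b^{1/(d-1)}+\log n\bigr)$.
\label{it:order}
\item If $\beta\le2\bar a/3$ and $\beta-2^{\lfloor\log\beta\rfloor}>C(b+\log n)2^b$, then $\mu_2(S)=\lfloor\log\beta\rfloor$.
\label{it:exact}
\end{enumerate}
\end{theorem}

\begin{proof}
Let $k=72(3b+2\lceil\log n\rceil+4)$. If $C$ is large enough, then $(2b+1)k\le n/100$. Divide the items into consecutive groups $G_0,G_1,\dots$ of size $k$, leaving fewer than $k$ items at the end. By Lemma~\ref{lem:full} and Hoeffding's inequality, all groups are full and $\bar a\ge nW/4$, except with probability $3/(8n)+e^{-n/8}\le1/n$. Assume this from now on. In particular, $G_0,\dots,G_{2b}$ have total weight at most $\bar a/25$.

The upper bound in statement~\ref{it:order} is Proposition~\ref{prop:upper}. For the lower bound, we embed $\cC_b$ in $S$. By fullness, there are subsets $P_i^0,P_i^1\subseteq G_i$, for $i\in[2b]$, such that
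\[
a(P_i^1)-a(P_i^0)=2^{b-i},\qquad a(P_{b+i}^1)-a(P_{b+i}^0)=-2^{b-i}\qquad\text{for }i\in[b].
\]
Let $P$ be the set of items outside $G_1,\dots,G_{2b}$, which contains $G_0$. The number $\tau=\beta-\sum_{i=1}^{2b}a(P_i^0)$ lies between $\bar a/10-\bar a/25\ge a(G_0)$ and $9\bar a/10\le a(P)-a(G_0)$. By~\eqref{eq:interval}, some $P^*\subseteq P$ has weight $\tau$.

For $z\in\{0,1\}^{2b}$, let $x(z)$ be the incidence vector of $P^*\cup\bigcup_iP_i^{z_i}$. Then $x(z)\in S$ exactly when $z\in\cC_b$. Each entry of $x(z)$ is $0$, $1$, $z_i$, or $1-z_i$. Substituting $x(z)$ into a penalty for $S$ therefore preserves the degree conditions, and $\mu_d(S)\ge\mu_d(\cC_b)$.

For the logarithmic term, we use the degree argument of~\citep{bcr}. Let $p$ be a penalty attaining $m=\mu_d(S)$, and let $X$ be an inclusion-minimal set of items with $a(X)>\beta$. Then $|X|>\beta/W\ge n/40$. Set the variables outside $X$ to zero. On $\{0,1\}^X$, the product $\prod_sp(x,s)$ is nonzero only at the vector of ones, so it is a nonzero multiple of $\prod_{i\in X}x_i$. Hence $d\,2^m\ge n/40$, and $m\ge\frac12\log n$ if $C$ is large. Together with Theorem~\ref{thm:main}, this proves statement~\ref{it:order}.

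To prove statement~\ref{it:exact}, let $t$ be encoded by $\lfloor\log\beta\rfloor$ bits. Then
\[
(\beta-a\tr x-2t)(\beta-a\tr x-2t-1)
\]
is a quadratic penalty for $S$. This known device saves one slack bit~\citep{bcr,pichugina}.

For the lower bound, let $T$ be the longest initial segment of $[n]$ with $a(T)\le\beta$, and let $T^c=[n]\setminus T$. Then $a(T)>\beta-W$ and $a(T^c)\ge\bar a/3\ge\beta/2$. Both sets consist of at least $3k$ consecutive items, so each contains a full group. By~\eqref{eq:interval}, for every integer $t\in[\beta/2+kW,\ \beta-2kW]$ there is a binary vector $x^t$ with weight $t$ on $T$ and weight $\beta-t$ on $T^c$.

The vector $x^t\oplus T$ has weight $\beta+a(T)-2t\le\beta$. For $t>t'$, the vector $x^t_T+x^{t'}_{T^c}$ has weight $\beta+t-t'>\beta$. Lemma~\ref{lem:fool} therefore gives $2^{\mu_2(S)}\ge\beta/2-3kW$. If $C$ is large, the hypothesis on $\beta$ makes this greater than $2^{\lfloor\log\beta\rfloor-1}$.
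\end{proof}

The last condition in Theorem~\ref{thm:knapsack}\ref{it:exact} only excludes capacities just above a power of two. These form a fraction $O((b+\log n)/n)$ of the stated range.

\section{Final Remarks}
\label{sec:final}

The set packing reformulation in~\citep{qvz} shows that a well chosen nonlinear constraint can make slack variables unnecessary. Our results measure how much of this gain survives for a general inequality. For a typical knapsack constraint, the best quadratic penalty saves exactly one of the $\lfloor\log\beta\rfloor+1$ usual slack variables. A cubic penalty reduces their number to order $\sqrt b+\log n$, and no further. We have not tried to optimize the constants, so the lower bounds are asymptotic in nature.

\begin{remark}[Scope of the lower bounds]
The bounds apply to penalties that keep the original variables and vanish on the whole feasible set, so that they serve for every objective. They do not cover formulations that discard feasible points known to be suboptimal for a given objective, as in~\citep{heuvel}, or inexact penalties, as in~\citep{montanez}.
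\end{remark}

We have determined the order of $\mu_d$ without any restriction on the penalty only for $d=2$ and $d=3$. Whether~\eqref{eq:law} holds for arbitrary penalties of degree $d\ge4$ remains open. Our proof does not extend directly: the square of the quadratic in Example~\ref{ex:sign} is a nonnegative quartic with many zeros, and these are not explained by linear forms of small entropy. It would also be interesting to know whether the condition $n\ge Cb^2$ in Theorem~\ref{thm:knapsack} can be weakened to $n\ge Cb$ for cubic penalties.

\end{document}
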